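# Lower Bounds for Likelihood-Based Small-Sample Corrections in Linear Mixed Effects Models Under MAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kenward–Roger method and its recent extension to data missing at random (MAR) use the data only through the observed-data likelihood. We ask how accurate any such procedure can be. The setting is the two-arm mixed model for repeated measures with two correlated visits, $n$ subjects per arm and an unknown smooth MAR mechanism. Every regular, asymptotically efficient, likelihood-based test of the treatment effect misses its nominal level under some mechanisms, by order $n^{-1/2}$ if it is one-sided and by order $n^{-1}$ if it is two-sided. The existing MAR-adjusted tests attain these orders. A regular likelihood-based test can do better under all mechanisms only by losing first-order efficiency. We bound the efficiency that remains, and the one-sided bound is attained when the covariance matrix is arm-specific. In an example modeled on a published simulation, that bound is 66%. Adding one third moment per arm gives a fully efficient one-sided test with error $O(n^{-1})$.

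*Keywords:* Ignorability; Kenward–Roger adjustment; Likelihood principle; Mixed effects model for repeated measures; Pitman efficiency

# 1 Introduction

Treatment effects in the mixed effects model for repeated measures (MMRM) are usually tested with the small-sample adjustment of Kenward and Roger (KR, 1997). With complete data the $t$ test is exact. When the data are missing completely at random (MCAR), one may condition on the missingness pattern, and analytic corrections remove the $n^{-1}$ term from the type I error (Rothenberg, 1984; Zucker et al., 2000).

Under MAR (Rubin, 1976), the estimated mean and covariance parameters are asymptotically dependent (Kenward and Molenberghs, 1998). Tang (2026) showed that the generalized least squares (GLS) and KR variances can then be too small even in large trials. He proposed a consistent variance estimator, a bias correction and a choice of degrees of freedom. These are all computed from the likelihood, as are likelihood ratio tests, posterior probabilities and normal-model multiple imputation. It is natural to hope that a better correction of the same kind would restore the accuracy available under MCAR.

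We prove that no such correction exists, already with two visits. The proof covers arbitrary measurable and randomized functions of the likelihood. It also shows that higher accuracy, if required under all mechanisms, costs a fixed fraction of the sample size.

The closest earlier work concerns higher-order inference and the likelihood principle. Pierce and Peters (1994), Sweeting (2001) and Pierce and Bellio (2006, 2015) studied how particular frequentist and Bayesian procedures depend on stopping rules and censoring models. Pierce and Bellio (2006) found that second-order parametric inference does not need a censoring model. Such inference can be based on the individual contributions to the likelihood, as in Severini (1999). Our results show that under MAR the sum of the contributions is not enough. In spirit they resemble Linnik's (1968) nonexistence theorems for the Behrens–Fisher problem. We know of no earlier lower bound on the level error, or on the efficiency loss, of all likelihood-based tests under an ignorable mechanism.

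Section 2 describes the model and the class of tests. Section 3 gives the lower bounds and the tests that attain them, and Section 4 evaluates them in an example. All proofs are in the supplementary material at the end.

# 2 Likelihood-based tests under MAR

## 2.1 Model

Each arm $g=0,1$ has $n$ independent subjects. The outcome $y_1$ is always observed, and $y_2$ is observed when $R=1$. In arm $g$,

$$y_1\sim N(\mu_g,\sigma_g^2),\qquad y_2\mid y_1\sim N\{\nu_g+\beta_g(y_1-\mu_g),\tau_g^2\},\qquad \Pr(R=1\mid y_1,y_2)=\pi_g(y_1). \tag{1}$$

We assume throughout that $\beta_g\neq0$ and that $\pi_g$ is an unknown $C^\infty$ function with values in $(0,1)$. In **Model C**, $(\sigma_g,\beta_g,\tau_g)$ is common to the arms. In **Model S** it is arm-specific. Let $\theta$ collect the response parameters. The treatment effect is $\delta=\nu_1-\nu_0$, and $(\theta,\pi_0,\pi_1)$ is a *null point* if $\delta=0$.

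Call the subjects with $R=r$ in arm $g$ the cell $(g,r)$. With expectations taken in arm $g$, put

$$q_g=\mathrm E R,\qquad a_{gr}=\mathrm E(y_1\mid R=r),\qquad d_g=a_{g1}-\mu_g,$$

$$W_{gr}=\mathrm E[1\{R=r\}(y_1-a_{gr})^2],\qquad \kappa_g=\mathrm E[R(y_1-a_{g1})^3].$$

Hats denote sample versions and maximum likelihood estimates. We write $W_{\cdot r}=W_{0r}+W_{1r}$, $b_1=\beta_1$ and $b_0=-\beta_0$.

The likelihood factors into two regressions (Anderson, 1957; Tang, 2017). The estimate $\hat\nu_g$ is the completers' mean of $y_2$ minus $\hat\beta_g\hat d_g$. The asymptotic variance of $\sqrt n(\hat\delta-\delta)$ is

$$V=\sum_g\Big(\beta_g^2\sigma_g^2+\frac{\tau_g^2}{q_g}\Big)+\Gamma,\qquad 
\Gamma=\frac{\tau^2(d_1-d_0)^2}{W_{\cdot1}}\ \ \text{(C)},\qquad \Gamma=\sum_g\frac{\tau_g^2d_g^2}{W_{g1}}\ \ \text{(S)}. \tag{2}$$

The first sum is the GLS variance, and $\Gamma$ is the term added by Tang (2026). The variance estimators in his Equations (10) and (19), multiplied by $n$, equal $\hat V+O(n^{-1})$ whenever the sample quantities are near their limits. His tests therefore compare $\sqrt n\hat\delta$ with $z\hat V^{1/2}+O(n^{-1})$, where $z$ is a normal quantile.

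## 2.2 The class of tests

Let $u$ consist of the four means $a_{gr}$, together with the four $W_{gr}$ in Model S or the two $W_{\cdot r}$ in Model C. The likelihood depends on the data only through

$$\mathcal T=(N,\hat u,S_2). \tag{3}$$

Here $N$ is the vector of cell counts, and $S_2$ contains the completers' sums of $y_2$, $y_1y_2$ and $y_2^2$ in each arm. In Model C the last two sums are pooled over arms. A test is **likelihood-based** if its probability of rejecting, given the data, is a measurable function of $\mathcal T$.

A **smooth family** is a set of null points indexed by $\lambda$ in a compact box, with $\theta(\lambda)$ and $\pi_g(y;\lambda)$ jointly $C^\infty$. At a null point, let $\Pi_n(t)$ be the rejection probability after $\nu_1$ is increased by $t/\sqrt n$. Thus $\Pi_n(0)$ is the type I error rate. Fix $\alpha\in(0,1)$, and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution, whose distribution function and density are $\Phi$ and $\phi$.

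- A sequence of tests is **regular** if, for each $t$, $\Pi_n(t)$ converges uniformly on every smooth family to a limit $\Pi(t)$ with $\Pi(0)=\alpha$.
- It is **accurate to order $k$** if $\Pi_n(0)-\alpha=o(n^{-k/2})$ uniformly on every smooth family.
- It is **efficient** if it is regular and has the limiting power of the Wald test based on (2). This power is $\Phi(t/\sqrt V-z_\alpha)$ in the one-sided case and $\sum_\pm\Phi(\pm t/\sqrt V-z_{\alpha/2})$ in the two-sided case.

# 3 Limits of small-sample correction

## 3.1 Type I error of efficient tests

The variance (2) depends on $W_{g1}$. The covariance of $\hat W_{g1}$ with the visit 1 mean involves $\kappa_g$, and the likelihood contains no sample third moments. Our first result shows that no function of $\mathcal T$ avoids this difficulty.

**Theorem 1** *In Model C or S, consider an efficient likelihood-based sequence of tests. Put $k=1$ if it is one-sided and $k=2$ if it is two-sided. Through every null point with $\Gamma>0$ there is a smooth family on which*

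$$\liminf_{n\to\infty}\ n^{k/2}\sup|\Pi_n(0)-\alpha|>0. \tag{4}$$

*The family contains a fixed point at which $\limsup n^{k/2}|\Pi_n(0)-\alpha|>0$. It can be chosen so that $\theta$ and the mechanisms, as functions of $(y_1-\mu_g)/\sigma_g$, are uniformly as close as desired to those of the given point.*

Points with $\Gamma>0$ occur arbitrarily close to MCAR, so the theorem does not rely on extreme mechanisms.

It also rules out a general correction for larger MMRMs. Take an efficient likelihood-based test for a model with more visits or with baseline covariates. Apply it to two-visit data, supplying independent standard normal variables as the covariates and as the completers' intermediate visits. The conditional law of the enlarged sums and cross-products depends on the data only through $\mathcal T$, and the efficient variance is still $V$. Theorem 1 therefore applies.

## 3.2 The price of higher accuracy

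We next allow inefficient tests. The answer depends on how far $W_{g1}$ can vary when the retention rate and the completers' mean are held fixed.

**Lemma 1** *Fix $\theta$ and attainable values of $q_g$ and $d_g$. As $\pi_g$ varies, $W_{g1}$ fills an open interval $(W_g^-,W_g^+)$. The lower end is*

$$W_g^-=\sigma_g^2\{q_g+c_1\phi(c_1)-c_2\phi(c_2)\}-q_gd_g^2, \tag{5}$$

*where $c_1<c_2$ is the unique solution of $\Phi(c_2)-\Phi(c_1)=q_g$ and $\phi(c_1)-\phi(c_2)=q_gd_g/\sigma_g$. It corresponds to retaining exactly the subjects whose $y_1$ lies in an interval. The upper end corresponds to retaining exactly those outside an interval. Both ends are smooth in $(\sigma_g,q_g,d_g)$.*

Let $V^*$ and $V_*$ be (2) with each $W_{g1}$ replaced by $W_g^-$ and $W_g^+$, respectively. Then $V^*>V>V_*$ whenever $\Gamma>0$.

**Theorem 2** *In Model C or S, consider a regular likelihood-based sequence of tests. The following hold at every null point.*

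*(a) If it is accurate to order 1, then $\Pi'(0)\le\phi(z_\alpha)/\sqrt{V^*}$.*

*(b) If it is accurate to order 2 and the model is C, then*

$$\Pi''(0)\le 2z_{\alpha/2}\phi(z_{\alpha/2})\Big(\frac{1-\rho}{V^*}+\frac{\rho}{V_*}\Big),\qquad \rho=\frac{\sum_g(W_{g1}-W_g^-)}{\sum_g(W_g^+-W_g^-)}. \tag{6}$$

*(c) If it is accurate to every order, in particular if its type I error rate is exactly $\alpha$ at all null points, then $\Pi(t)\le\Phi(t/\sqrt{V^*}-z_\alpha)$ for all $t>0$.*

By (a), a one-sided test that is accurate to order 1 has Pitman efficiency at most $V/V^*$. It can do no better than if the dropout mechanism were the worst one compatible with $q_g$ and $d_g$, even though $W_{g1}$ (or $W_{\cdot1}$) is estimated consistently from $\mathcal T$.

For two-sided tests we measure efficiency by the ratio of $\Pi''(0)$ to its Wald value. By (b), this ratio is at most $V\{(1-\rho)/V^*+\rho/V_*\}$. The bound is below one when $\Gamma>0$, because $1/V$ is strictly concave in $W_{\cdot1}$.

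## 3.3 Attaining the bounds

Let $U$ be either $V$ or $V^*$, viewed as a function of $\vartheta=(\sigma_g^2,\beta_g,\tau_g^2,q_g,d_g,W_{g1})_{g=0,1}$. With an independent standard normal $Z$, define

$$Y_U=\sqrt n\,\hat\delta+(\hat U-\hat V)^{1/2}Z,$$

$$L_U=\sum_gb_g\Big\{q_gd_g\frac{\partial U}{\partial q_g}+\Big(\frac{W_{g1}}{q_g}-\sigma_g^2\Big)\frac{\partial U}{\partial d_g}+(\kappa_g+d_gW_{g1})\frac{\partial U}{\partial W_{g1}}\Big\}, \tag{7}$$

$$M=-\frac{4\beta\sigma^2\tau^2(d_1-d_0)}{W_{\cdot1}}\ \ \text{(C)},\qquad M=-2\sum_g\frac{b_g\sigma_g^2\tau_g^2d_g}{W_{g1}}\ \ \text{(S)}.$$

The tests below do not reject when the plug-in quantities are undefined.

**Theorem 3** *In Model C or S, the following hold uniformly on every smooth family.*

*(a) For each real $z$,*

$$\Pr(Y_U>z\hat U^{1/2})=1-\Phi(z)-\frac{\phi(z)(L_U+z^2M)}{2U^{3/2}\sqrt n}+O(n^{-1}). \tag{8}$$

*This remains true if the threshold is changed by a term that is $O(n^{-1})$ whenever $\hat\vartheta$ is near $\vartheta$.*

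*(b) The test that rejects when*

$$Y_U>z_\alpha\hat U^{1/2}-\frac{\hat L_U+z_\alpha^2\hat M}{2\hat U\sqrt n} \tag{9}$$

*is regular, with $\Pi(t)=\Phi(t/\sqrt U-z_\alpha)$ and $\Pi_n(0)=\alpha+O(n^{-1})$.*

Three consequences follow.

- Take $U=V$. The $n^{-1/2}$ term in (8) is even in $z$, so it cancels in a two-sided test. The tests of Tang (2026) thus have errors $O(n^{-1/2})$ and $O(n^{-1})$. By Theorem 1, these are the best possible orders for efficient likelihood-based tests.
- Take $U=V^*$. Then $\partial U/\partial W_{g1}=0$, and $\kappa_g$ drops out of (7). In Model S the test (9) is likelihood-based, so **the bound in Theorem 2(a) is attained at every null point by a single test**. In Model C it has the same power but uses $\hat W_{01}$ and $\hat W_{11}$ separately.
- With $U=V$, the test (9) is nonrandomized and efficient, and its error is $O(n^{-1})$. Beyond the means and cross-products of each cell, it uses only $\hat\kappa_0$ and $\hat\kappa_1$.

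# 4 Numerical example

We use the covariance matrix from the simulation of Tang (2026) and omit the baseline covariate. Thus $\mu_g=0$, $\sigma^2=64$, $\beta=0.75$ and $\tau^2=36$. In place of his logistic mechanism with slope 0.16, we use its probit approximation $\pi_0(y)=1-\pi_1(y)=\Phi(3y/32)$, which has closed-form moments.

Here $q_g=1/2$, $|d_g|/\sigma=0.479$ and $W_{g1}/\sigma^2=0.385$. The GLS variance is 216 and $V=258.8$. Their ratio, 1.20, agrees with the ratio $1.113/0.925$ in his Table 1.

In arm 0, Lemma 1 gives $(c_1,c_2)=(-0.206,1.393)$, and arm 1 is symmetric. Hence $W_g^-/\sigma^2=0.094$, $W_g^+/\sigma^2=0.677$, $V^*=391.2$, $V_*=240.4$ and $\rho=1/2$. A one-sided likelihood-based test with error $o(n^{-1/2})$ has efficiency at most 0.66, so it needs at least 51% more subjects. A two-sided one with error $o(n^{-1})$ has efficiency at most 0.87.

For the one-sided 2.5% Wald test in Model C, the leading error in (8) is $-0.035/\sqrt n$, and it has the opposite sign in the other tail. With 25 subjects per arm, this term shifts the two tail probabilities to about 1.8% and 3.2%. Two-sided error rates conceal the imbalance, and (9) removes its leading term.

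The part of that term due to the $\kappa_g$ is only $-0.0001/\sqrt n$ here. It is therefore far cheaper to estimate the third moments, or to tolerate their effect, than to eliminate it through the likelihood.

# 5 Discussion

A MAR mechanism can be ignored in first-order frequentist inference that uses the observed information. In model (1) this does not extend to the next order. Where $\Gamma>0$, a regular test cannot be likelihood-based, efficient and more accurate in order than the Wald test all at once. Changes to the bias correction, the degrees of freedom or the prior do not help, as long as they are computed from $\mathcal T$.

Theorem 1 is local, whereas Theorem 2 uses accuracy under all smooth mechanisms, including those close to the extremes in Lemma 1. We have proved sharpness of Theorem 2(a) within the likelihood-based class only for Model S. We do not know whether parts (b) and (c) are sharp, and we have not determined the efficiency loss when dropout occurs at several visits.

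# Supplementary material

The proof of the lower bounds combines three familiar devices: averaging over a smooth prior (Stein, 1985; Bickel and Ghosh, 1990), moment matching, and Lindeberg's replacement of single observations. The correction (9) is of the usual Edgeworth type (Hall, 1992).

## S.1 Proof of Lemma 1

Write $\xi=(y_1-\mu_g)/\sigma_g$, and regard $\pi$ as a function of $\xi$. Choose $\eta_0,\eta_1,\eta_2\in C_c^\infty$ with $\int\xi^j\eta_i\phi=1\{i=j\}$ for $j=0,1,2$. The set of triples $(\int\pi\phi,\int\xi\pi\phi,\int\xi^2\pi\phi)$ is convex. It is open, because small multiples of the $\eta_i$ may be added to $\pi$. Its closure contains the triple of every measurable $[0,1]$-valued function.

Slide an interval of normal measure $q_g$ from left to right. Its first moment increases strictly and continuously between the values for the two half-lines, and these values strictly bound $\int\xi\pi\phi$. This gives a unique finite interval $[c_1,c_2]$. It depends smoothly on its two moments, since the Jacobian $\phi(c_1)\phi(c_2)(c_1-c_2)$ is nonzero.

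The inequality
$$\int(\pi-1_{[c_1,c_2]})(\xi-c_1)(\xi-c_2)\phi>0$$
gives $W_{g1}>W_g^-$. The same argument for $1-\pi$ gives the upper end. An open convex set contains the open segment from any of its points to any point of its closure, so every intermediate value occurs. ∎

## S.2 Sensitivity of a likelihood-based test to the mechanism

Put $\gamma_g=\nu_g-\beta_g\mu_g$, $p_{g1}=q_g$ and $p_{g0}=1-q_g$. Fix the values of $q_g$, $\beta_g$, $\tau_g$ and $\gamma_0$. Let $\mathcal U$ be the set of vectors $u$ of null points having these values. The vector $u$ determines $\theta$, since

$$\mu_g=\sum_rp_{gr}a_{gr},\qquad \sigma_g^2=W_{g0}+W_{g1}+p_{g0}p_{g1}(a_{g1}-a_{g0})^2.$$

In Model C the second identity is summed over $g$.

Let $\partial_{gr}$ be the derivative in the coordinate of $u$ that contains $W_{gr}$, and let $\mathbf 1_{gr}$ be the corresponding unit vector. Put $D_g=\partial_{g1}-\partial_{g0}$. Moving in the direction $D_g$ changes $W_{g1}$ while keeping $\theta$, $d_0$ and $d_1$ fixed.

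**A family indexed by $u$.** Start from a null point with vector $u^0$. On the $\xi$ scale, add $\lambda_{g1}\eta_1+\lambda_{g2}\eta_2$ to the mechanism of each arm. Choose the coefficients so that

$$\mathrm E(R\xi)=q_gd_g/\sigma_g,\qquad \mathrm E(R\xi^2)=(W_{g1}+q_gd_g^2)/\sigma_g^2,$$

where the right sides are computed from $u$. In Model C, take $\lambda_{02}=\lambda_{12}$ and sum the second equation over $g$. The coefficients are smooth in $u$ and vanish at $u^0$. On a small box $\mathcal B$ around $u^0$ this defines a smooth family whose member indexed by $u$ has vector $u$. In particular, $\mathcal U$ is open.

**A perturbation that preserves $u$.** Fix an arm $g$ and an integer $h\ge3$. Choose $\psi\in C_c^\infty$ with $\int y^j\psi(y)\,dy=0$ for $j<h$ and $\int y^h\psi(y)\,dy=1$. Add $\epsilon\psi(y)/f_g(y;u)$ to $\pi_g(y;u)$, where $f_g$ is the normal density of $y_1$. For a small $\epsilon_0$, we obtain a smooth family indexed by $(u,\epsilon)\in\mathcal B\times[-\epsilon_0,\epsilon_0]$. Neither $q_g$ nor $u$ depends on $\epsilon$.

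For a smooth $w$ supported in the interior of $\mathcal B$, define

$$A_n(\epsilon)=\int w(u)\,\Pi_n(0;u,\epsilon)\,du.$$

Let $H_j$ be the Hermite polynomials, with $e^{xs-s^2/2}=\sum_jH_j(x)s^j/j!$, and put

$$\mathcal L_h=\sum_{j+2l=h,\ l\ge1}\frac{H_j(1)\,b_g^j}{j!\,l!}\,(\partial_{g1}^l-\partial_{g0}^l)\,\partial_t^j .\tag{S1}$$

In particular, $\mathcal L_3=b_gD_g\partial_t$.

**Lemma 2** *Consider a regular likelihood-based sequence of tests.*

*(a) Among null points with the fixed values above, $\Pi(t)$ depends only on $u$. It is entire in $t$, and each of its $t$-derivatives is continuous on $\mathcal U$.*

*(b) For $m=1,2$, the quantity $n^{m(h-2)/2}A_n^{(m)}(\epsilon)$ is bounded uniformly in $n$ and $\epsilon$. For each $\epsilon$ it converges to $\langle\mathcal L_h^m\Pi|_{t=0},w\rangle$, where derivatives in $u$ are taken in the sense of distributions.*

*Proof.* **Step 1: integrating out visit 2.** In a normal linear model, the law of the sufficient statistics depends on the design only through its size and cross-product matrix. So the law of $S_2$, given all values of $(y_1,R)$, depends on those values only through $(N,\hat u)$.

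Define the linear functions

$$\ell(u)=\sum_{g,r}b_gp_{gr}a_{gr},\qquad \omega(u)=\sum_{g,r}\beta_g^2W_{gr}>0 .$$

Then $\delta=\gamma_1-\gamma_0+\ell(u)$. Let $G_n(N,v,x)$ be the conditional rejection probability given the counts $N$ and $\hat u=v$, when $\gamma_1=\gamma_0-\ell(v)+x/\sqrt n$. Set $G_n=0$ for impossible values of $(N,v)$. This function does not depend on the family, and

$$\Pi_n(t)=\mathrm E\,G_n(N,\hat u,X+t),\qquad X=\sqrt n\{\ell(\hat u)-\ell(u)\}. \tag{S2}$$

Changing $x$ shifts at most $n$ normal observations by $x/\sqrt n$. Hence

$$|\partial_x^jG_n|\le\tau_1^{-j}\,\mathrm E|H_j(Z)|\le\tau_1^{-j}\sqrt{j!}. \tag{S3}$$

The same bounds hold for $\Pi_n$ and pass to $\Pi$, which is therefore entire. Each $\Pi_n(t)$ is continuous along smooth families, and so is its uniform limit. By (S3), the $t$-derivatives of $\Pi$ are continuous as well.

**Step 2: differentiating in $\epsilon$.** The perturbation adds $\epsilon\psi(y)\,dy$ to the law of $(y_1,R)$ on $R=1$ and subtracts it on $R=0$. By symmetry among the subjects of arm $g$,

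$$A_n^{(m)}(\epsilon)=\frac{n!}{(n-m)!}\sum_{\mathbf r\in\{0,1\}^m}(-1)^{m-\sum r_i}\int K_{n,\mathbf r}(\mathbf y/\sqrt n)\prod_{i=1}^m\psi(y_i)\,d\mathbf y. \tag{S4}$$

Here $K_{n,\mathbf r}(\mathbf s)=\int w(u)\,\mathrm E\,G_n(N,\hat u,X)\,du$, computed with the $i$th subject of arm $g$ fixed at $(y_1,R)=(\sqrt n\,s_i,r_i)$ for $i\le m$. All other subjects follow the law indexed by $(u,\epsilon)$. We study $K_{n,\mathbf r}$ on $[-1,1]^m$. All bounds below are uniform in $\epsilon$.

**Step 3: coupling.** The law of the indicators $R$ does not depend on $(u,\epsilon)$. For each remaining subject, draw $\zeta$ from the law of $\xi$ in that subject's cell at $(u^0,0)$. If $F_{u,\epsilon}$ is the distribution function of $\xi$ in that cell, set

$$y_1=Q(\zeta;u,\epsilon)=\mu(u)+\sigma(u)\,F_{u,\epsilon}^{-1}\{F_{u^0,0}(\zeta)\},$$

where $\mu$ and $\sigma$ are those of the subject's arm. The cell densities of $\xi$ are smooth and positive, and they do not depend on $(u,\epsilon)$ outside a bounded set. Thus $F_{u,\epsilon}^{-1}\circ F_{u^0,0}$ is jointly smooth and is the identity outside a bounded set. Each $u$-derivative of $Q$ is therefore bounded by a constant times $1+|\zeta|$.

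Put $j_0=mh+2$. Let $\mathcal E_n$ be the event that

1. the cell counts of the remaining subjects are within $n^{3/4}$ of their means, and
2. their cell averages of $Q$ and $Q^2$ are within $n^{-1/4}$ of their expectations in the norm of $C^{j_0}(\mathcal B)$.

Given indicators satisfying the first condition, $\sqrt n$ times the norms in the second have bounded moments of every order. This follows by applying Rosenthal's inequality to the derivatives of order at most $j_0+1$ and then using the Sobolev embedding. Hence $\Pr(\mathcal E_n^c)$ is smaller than any power of $1/n$. We may restrict the expectation in $K_{n,\mathbf r}$ to $\mathcal E_n$, at negligible cost in (S4). The event does not depend on $(u,\mathbf s)$.

A subject fixed at $\sqrt n\,s_i$ changes the cell mean by $O(n^{-1/2})$ and adds $s_i^2+O(n^{-1/2})$ to $\hat W_{gr_i}$. So on $\mathcal E_n$,

$$\hat u(u,\mathbf s)=u+\Delta(\mathbf s)+O(n^{-1/4})\ \text{ in } C^{j_0}(\mathcal B\times[-1,1]^m),\qquad \Delta(\mathbf s)=\sum_is_i^2\mathbf 1_{gr_i}, \tag{S5}$$

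$$X(u,\mathbf s)=X(u,\mathbf 0)+b_g\sum_i\frac{np_{gr_i}}{N_{gr_i}}\,s_i . \tag{S6}$$

The ratios in (S6) are $1+O(n^{-1/4})$, and the $C^{j_0}(\mathcal B)$ norm of $X(\cdot,\mathbf 0)$ has bounded moments on $\mathcal E_n$. By the Berry–Esseen theorem, $X(u,\mathbf 0)$ given the indicators tends in law to $N(0,\omega(u))$. This convergence is uniform over $u$ and over indicators satisfying the first condition.

**Step 4: smoothness.** For large $n$, (S5) shows that $u\mapsto\hat u(u,\mathbf s)$ is a diffeomorphism of the convex set $\mathcal B$ onto its image. Write its inverse as $u(v,\mathbf s)$. Changing variables,

$$K_{n,\mathbf r}(\mathbf s)=\mathrm E\,1_{\mathcal E_n}\int w\{u(v,\mathbf s)\}\,|\det\partial_vu(v,\mathbf s)|\;G_n[N,v,X\{u(v,\mathbf s),\mathbf s\}]\,dv. \tag{S7}$$

There are no boundary terms, because $w$ is supported in the interior of $\mathcal B$. Now $\mathbf s$ enters $G_n$ only through its last argument, where (S3) applies. Hence the functions $K_{n,\mathbf r}$ are bounded in $C^{mh+1}([-1,1]^m)$, uniformly in $n$. No smoothness of the test has been used.

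**Step 5: the limit.** With total error $o(1)$, we may make the following replacements in (S7), in order:

- replace $u(v,\mathbf s)$ by $v-\Delta(\mathbf s)$ and the determinant by one;
- replace the ratios in (S6) by one, and drop the second condition in $\mathcal E_n$;
- replace $X(u,\mathbf 0)$ by $\omega(u)^{1/2}Z$, with $Z$ independent of $N$;
- drop the first condition, and give $N$ its ordinary binomial law.

The first three use (S3) and Step 3. The last holds because fixing $m$ subjects changes the law of $N$ by $o(1)$ in total variation.

Let $\bar G_n(v,x)=\mathrm E\,G_n(N,v,x)$ under the binomial law. Every subsequence has a further subsequence along which $\bar G_n$ converges weak* in $L^\infty$ to some $G$. Put $J(v,t,c)=\mathrm E\,G(v,t+\sqrt c\,Z)$. For $c>0$ this function is smooth in $(t,c)$ and satisfies $\partial_cJ=\frac12\partial_t^2J$. Since $\omega(v-\Delta(\mathbf s))=\omega(v)-\beta_g^2|\mathbf s|^2$, along the subsequence

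$$K_{n,\mathbf r}(\mathbf s)\to K_{\mathbf r}(\mathbf s)=\int w\{v-\Delta(\mathbf s)\}\,J\Big(v,\ b_g\sum_is_i,\ \omega(v)-\beta_g^2|\mathbf s|^2\Big)\,dv. \tag{S8}$$

By Step 4 and the Arzelà–Ascoli theorem, the convergence holds in $C^{mh}$.

The same argument with no fixed subjects, applied to (S2), gives $\Pi(t;u)=J(u,t,\omega(u))$ for almost every $u\in\mathcal B$. By continuity in $t$, the exceptional set can be taken independent of $t$. The function $J$ does not depend on the family, and $\Pi$ is continuous along each family. Two null points with the same $u$ therefore have the same $\Pi$. This proves (a).

**Step 6: Taylor expansion.** By the heat equation for $J$, the Taylor series of $K_{\mathbf r}$ at $\mathbf 0$ is

$$\Big\langle\prod_{i=1}^m\exp\big(s_i^2\partial_{gr_i}+b_gs_i\partial_t-\tfrac12b_g^2s_i^2\partial_t^2\big)\,\Pi\Big|_{t=0},\ w\Big\rangle. \tag{S9}$$

Expand $K_{n,\mathbf r}$ in (S4) to total degree $mh$. The moment conditions on $\psi$ annihilate every monomial except $\prod_is_i^h$, and the remainder contributes $O(n^{-(mh+1)/2})$ to the integral. So $n^{m(h-2)/2}A_n^{(m)}(\epsilon)$ is bounded, and it converges to the signed sum over $\mathbf r$ of the coefficients of $\prod_is_i^h$ in (S9).

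The coefficient of $s^h$ in
$$(e^{s^2\partial_{g1}}-e^{s^2\partial_{g0}})\,e^{b_gs\partial_t-b_g^2s^2\partial_t^2/2}$$
is $\mathcal L_h$. The limit is thus $\langle\mathcal L_h^m\Pi|_{t=0},w\rangle$, whichever subsequence was chosen. ∎

Take $w\ge0$ with $\int w=1$. Express the $m$th difference of $A_n$ over $[-\epsilon_0,\epsilon_0]$ as an integral of $A_n^{(m)}$. Lemma 2 and dominated convergence give

$$\liminf_{n\to\infty}\ n^{m(h-2)/2}\sup_{u,\epsilon}|\Pi_n(0)-\alpha|\ \ge\ (\epsilon_0/m)^m\,\big|\langle\mathcal L_h^m\Pi|_{t=0},w\rangle\big|. \tag{S10}$$

## S.3 Proof of Theorem 1

Since $\Gamma>0$, we can choose an arm $g$ such that, along $D_g$, the variance has the form $V=C_1+C_2/W$ with $C_1,C_2>0$. Here $W$ is $W_{g1}$ in Model S and $W_{\cdot1}$ in Model C. Take $h=3$ and $m=k$. For an efficient test, $\mathcal L_3^k\Pi|_{t=0}$ equals

$$b_g\,\phi(z_\alpha)\,D_gV^{-1/2}\quad(k=1),\qquad 2\beta_g^2\,z_{\alpha/2}\,\phi(z_{\alpha/2})\,D_g^2V^{-1}\quad(k=2).$$

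We have $D_gV^{-1/2}>0$ and $D_g^2V^{-1}=-2C_1C_2/(C_1W+C_2)^3<0$. So each expression has a constant nonzero sign on a small box $\mathcal B$, and (S10) gives (4). Both $\mathcal B$ and $\epsilon_0$ may be taken arbitrarily small.

Suppose that $n^{k/2}\{\Pi_n(0)-\alpha\}\to0$ at every point of the family. These functions of $(u,\epsilon)$ are continuous, so by Baire's theorem they are uniformly bounded on some sub-box. Take $w\geq0$ and the values of $\epsilon$ inside that sub-box. By dominated convergence, the $k$th difference of $A_n$ is $o(n^{-k/2})$. This contradicts Lemma 2(b). ∎

## S.4 Proof of Theorem 2

We first record the classical power bounds. With the mechanism held fixed, the model is locally asymptotically normal in $\theta$. Let $I$ be its information per pair of subjects, and let $\dot\delta$ be the gradient of the linear function $\delta(\theta)$. Then $\dot\delta'I^{-1}\dot\delta=V$.

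At $\theta+tI^{-1}\dot\delta/(V\sqrt n)$ the treatment effect is $t/\sqrt n$, so by regularity the rejection probability tends to $\Pi(t)$. The limit experiment along this line is a single observation from $N(t/\sqrt V,1)$. A limiting power function is the power function of some test in the limit experiment (van der Vaart, 1998, Theorem 15.1). Apply the Neyman–Pearson lemma to the alternative $t>0$ and to the equal mixture of $\pm t$. Then let $t\to0$. At every null point we obtain

$$\Pi(t)\le\Phi\Big(\frac t{\sqrt V}-z_\alpha\Big)\ \ (t>0),\qquad \Pi'(0)\le\frac{\phi(z_\alpha)}{\sqrt V},\qquad \Pi''(0)\le\frac{2z_{\alpha/2}\phi(z_{\alpha/2})}{V}. \tag{S11}$$

Define the *fiber* of a null point as the set of $u\in\mathcal U$ with the same $\theta$, $d_0$ and $d_1$. By Lemma 1, it is an open rectangle with directions $D_0,D_1$ in Model S, and an open interval with direction $D_0=D_1$ in Model C. Write $\Pi^{(j)}$ for the $j$th $t$-derivative at zero.

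(a) By (S10) with $(m,h)=(1,3)$, we have $D_g\Pi^{(1)}=0$ on $\mathcal U$ as a distribution, for both $g$. Being continuous, $\Pi^{(1)}$ is constant on each fiber. Apply (S11) and let $W_{g1}\downarrow W_g^-$ for both arms.

(b) By (S10) with $(m,h)=(2,3)$, we have $D_g^2\Pi^{(2)}=0$. So $\Pi^{(2)}$ is affine on each fiber. Applying (S11) near the two ends of the fiber gives (6).

(c) By (S10) with $m=1$, we have $\mathcal L_h\Pi|_{t=0}=0$ for all $h\ge3$ and both $g$. Each operator $\partial_{g1}^l-\partial_{g0}^l$ contains the factor $D_g$, and $D_g\Pi^{(0)}=0$. Induction on $j$, using (S1) with $h=j+2$, gives

$$H_j(1)\,D_g\Pi^{(j)}=0\qquad\text{for all }j.$$

Now $H_1(1)=1$ and $H_2(1)=0$. For $j\ge3$, choose an odd prime $p$ dividing $j(j-1)$, and write

$$H_j(1)=\sum_{i\ge0}(-1)^i\binom j{2i}(2i-1)!! .$$

If $2i>p$, then $p$ divides $(2i-1)!!$. If $0<2i<p$, then $p$ divides $\binom j{2i}$. So $H_j(1)\equiv1\pmod p$, and in particular $H_j(1)\ne0$.

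It follows that $\Pi^{(j)}$ is constant on fibers for every $j\neq2$. Since $\Pi$ is entire, the power functions at two points of a fiber differ by a multiple of $t^2$. They are bounded, so they are equal. Apply (S11) and let $W_{g1}\downarrow W_g^-$. ∎

## S.5 Proof of Theorem 3

On a smooth family, $\vartheta$ stays in a compact subset of the open set of attainable values, where $U$ is smooth. The scaled errors $\sqrt n(\hat\vartheta-\vartheta)$ and $\sqrt n(\hat\kappa-\kappa)$ have bounded moments, outside an event of probability smaller than any power of $1/n$. We may therefore assume that the estimates lie in a small neighborhood of their limits.

Let $\mathcal F$ be generated by all values of $(y_1,R)$. Let $\bar y_{1g}$ be the visit 1 mean of arm $g$, and let $\bar e_g$ be the mean regression error of its completers. Under the null hypothesis,

$$\sqrt n\hat\delta=A+\sqrt n\sum_g(2g-1)\{\bar e_g-\hat d_g(\hat\beta_g-\beta_g)\},\qquad A=\sqrt n\sum_gb_g(\bar y_{1g}-\mu_g).$$

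The variable $A$ is exactly normal, with variance $v_A=\sum_g\beta_g^2\sigma_g^2$. Given $\mathcal F$, the quantities $(\bar e_0,\bar e_1)$, $\hat\beta$ and $\hat\tau$ are independent, and the first two are normal. Also, $\hat U-\hat V$ is a function of $(\mathcal F,\hat\tau)$.

We treat (a) and (b) together by using the threshold $z\hat U^{1/2}+\hat c/\sqrt n$. Here $c$ is a smooth function of $(\vartheta,\kappa)$.

**Linearizing the threshold.** Given $(\mathcal F,\hat\beta,\hat\tau,Z)$, the variable $Y_U$ has a density bounded by $1/\tau_1$. So a change in the threshold of size $O(n^{-1}+|\hat\vartheta-\vartheta|^2+|\hat\kappa-\kappa|^2)$ changes the rejection probability by $O(n^{-1})$. We may thus replace $\hat c$ by $c$, and $\hat U^{1/2}$ by its linearization. Write the linear part of $\hat U-U$ as $\nabla_\beta U\cdot(\hat\beta-\beta)+T_1$.

Given $(\mathcal F,\hat\tau)$, the variable
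$$Y_U-A-\frac{z}{2\sqrt U}\,\nabla_\beta U\cdot(\hat\beta-\beta)$$
is centered normal. Its variance is

$$U-v_A+T_2-\frac{zM}{\sqrt{nU}}+O(n^{-1}+|\hat\vartheta-\vartheta|^2).$$

The term in $M$ comes from the conditional covariance of $\hat\delta$ and $\hat\beta$. The term $T_2$ is the linear part of the conditional variance of $Y_U-A$. Both $T_1$ and $T_2$ are linear in the estimation errors of $(\sigma_g^2,\tau_g^2,q_g,d_g,W_{g1})$. In both, the coefficients on $(q_g,d_g,W_{g1})$ are the partial derivatives of $U$.

The rejection probability is therefore

$$\mathrm E\,\Phi\left(\frac{A-z\sqrt U-zT_1/(2\sqrt U)-c/\sqrt n}{\{U-v_A+T_2-zM/\sqrt{nU}\}^{1/2}}\right)+O(n^{-1}). \tag{S12}$$

**The linear terms.** Given $\mathcal F$, the error in $\hat\tau_g^2$ has mean $O(n^{-1})$. Up to remainders of expected size $O(n^{-1})$, the errors in $\hat\sigma_g^2$, $\hat q_g$, $\hat d_g$ and $\hat W_{g1}$ are averages of

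$$(y_1-\mu_g)^2-\sigma_g^2,\quad R-q_g,\quad \frac{R(y_1-a_{g1})}{q_g}-(y_1-\mu_g),\quad R(y_1-a_{g1})^2-W_{g1}.$$

The first average is pooled over arms in Model C. The covariances of these four variables with $y_1$ are

$$0,\qquad q_gd_g,\qquad W_{g1}/q_g-\sigma_g^2,\qquad \kappa_g+d_gW_{g1}.$$

Let $f$ be a bounded function with two bounded derivatives. Expanding $f(A)$ in one subject's contribution at a time gives

$$\mathrm E[f(A)T_i]=n^{-1/2}L_U\,\mathrm E f'(A)+O(n^{-1}),\qquad i=1,2. \tag{S13}$$

**Collecting terms.** Put $\Psi(x,v)=\mathrm E\,\Phi\{(A-x)/\sqrt v\}=\Phi(-x/\sqrt{v_A+v})$. Expand (S12) to first order and apply (S13). With derivatives evaluated at $(z\sqrt U,\,U-v_A)$, the result is

$$1-\Phi(z)+n^{-1/2}\Big(c\Psi_x-\frac{zL_U}{2\sqrt U}\Psi_{xx}-L_U\Psi_{xv}-\frac{zM}{\sqrt U}\Psi_v\Big)+O(n^{-1}).$$

At that point,
$$\Psi_x=-\frac{\phi(z)}{\sqrt U},\qquad \Psi_{xx}=2\Psi_v=\frac{z\phi(z)}{U},\qquad \Psi_{xv}=\frac{(1-z^2)\phi(z)}{2U^{3/2}}.$$

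The coefficient of $n^{-1/2}$ is therefore

$$-\frac{\phi(z)}{\sqrt U}\Big(c+\frac{L_U+z^2M}{2U}\Big).$$

Taking $c=0$ proves (a). Taking $c=-(L_U+z^2M)/(2U)$ proves the statement about the level in (b).

Finally, increasing $\nu_1$ by $t/\sqrt n$ adds $t$ to $Y_U$ and leaves $\hat\vartheta$ and $\hat\kappa$ unchanged. Then (S12) holds with $A+t$ in place of $A$, and it converges uniformly to $\Phi(t/\sqrt U-z)$. ∎
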